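\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RCLB}{\texttt{RCLB}}

\title{Collaborative Linear Bandits with Adversarial Agents:\\
A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $M$ agents play the same $d$-dimensional linear bandit for $T$ rounds and share estimates through a server, and a fraction $\alpha<1/2$ of them lie. Mitra, Adibi, Pappas and Hassani showed that their algorithm \RCLB{} gives every good agent regret $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$. We give a short proof of this theorem, for the same algorithm, that quotes no result from optimal design or robust statistics. The adversaries are handled by counting the outcomes of a majority vote, and after one union bound the argument is deterministic. We also show that the constant in the elimination threshold, originally stated to be universal, has to grow as $\alpha\to1/2$. Growth by a logarithmic factor suffices, so the rate holds for all $\alpha<1/2$. With a clipped mean in place of the median, the same proof gives universal constants and allows sub-Gaussian noise.
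\end{abstract}

\section{Introduction}
A learner in a bandit problem pays for information by trying actions that may be poor. When $M$ learners face the same linear bandit, they can divide this cost by pooling their observations at a server, and the regret of each falls by a factor of $\sqrt M$. Pooling is risky, however, if some of the learners send false reports. Mitra, Adibi, Pappas and Hassani~\cite{MAPH} quantified this risk. Their main theorem says that with a fraction $\alpha<1/2$ of adversarial agents, a phased elimination algorithm called \RCLB{} keeps the regret of each good agent at $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$.

Their argument rests on two outside tools. The first is a sparse experimental design, obtained from the Kiefer--Wolfowitz theorem and an analysis of the Frank--Wolfe method. The second is a tail bound for the median of a contaminated Gaussian sample. This bound is the source of the factor $\alpha+1/\sqrt M$, and it is needed at failure probabilities that tend to zero while $M$ stays fixed. The usual argument through Hoeffding's inequality cannot supply it, since that argument never gives a failure probability below $e^{-M/2}$. This leads to the following question.

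\medskip
\textit{Is there a short proof of the regret bound from first principles, valid for every number of agents, every confidence level and every $\alpha<1/2$?}

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{A Self-Contained Proof.} Theorem~\ref{thm:main} is the main theorem of~\cite{MAPH} with explicit constants. Its whole proof is Appendix~\ref{app:main}. The plan of estimating, eliminating and summing is the standard one for phased elimination. The savings are in what each step requires; see Table~\ref{tab}.

\item \textbf{The Constant in the Threshold.} The elimination threshold of \RCLB{} contains a number $C$, described in~\cite{MAPH} as universal. We can take $C=36$ for $\alpha\le0.49$, and $C=16\sqrt{\log(eM)}$ for all $\alpha<1/2$. This is our only departure from the printed statement, and it is forced: Theorem~\ref{thm:limit} shows that any fixed $C$ leads to linear regret when $\alpha$ is close enough to $1/2$.

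\item \textbf{Sub-Gaussian Noise.} If the server clips the reports around their median and averages them, the factor $\alpha+1/\sqrt M$ follows from the triangle inequality. This gives universal constants on the whole range $\alpha<1/2$, for any sub-Gaussian noise (Theorem~\ref{thm:clip}).
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{6.3cm}|p{5.7cm}|}
\hline
Step & In \cite{MAPH} & Here\\
\hline\hline
Design & Kiefer--Wolfowitz and Frank--Wolfe, quoted; $O(d\log\log d)$ arms & One exchange argument; $2d$ arms\\
\hline
Median & Quoted from robust statistics & A count of voting patterns; Markov's inequality if $\alpha>1/4$\\
\hline
Elimination & Two probabilistic lemmas, with an elimination time for each arm & A deterministic induction\\
\hline
Summation & Two sums and an estimate of the index of the last epoch & One inequality\\
\hline
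\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab}
\end{table}

\subsection{Related Work}
\begin{itemize}
\item \textbf{Learning with Adversarial Agents.} The model, the algorithm and the idea of taking a separate median for each arm are due to Mitra et al.~\cite{MAPH}. We know of no other proof of their theorem. Jadbabaie et al.~\cite{JLQT} obtain regret of order $T^{3/4}$ in a different Byzantine model. The principle behind Theorem~\ref{thm:clip} is to restrict all reports to the range of plausible good reports and then average. It underlies the trimmed mean analysis of Yin et al.~\cite{Yin} and the estimator of Chen et al.~\cite{Chen} for tabular reinforcement learning.

\item \textbf{Phased Elimination and Design.} The induction on gaps, and the splitting of regret at a threshold, are textbook devices~\cite[Chapter~22]{LS}; see also~\cite{Wang}. The designs in~\cite{MAPH} come from~\cite{KW,Todd}. Designs on $O(d)$ points are the volumetric spanners of Hazan and Karnin~\cite{HK}, and they have been used for phased elimination in~\cite{ZWL}. Our Lemma~\ref{lem:design} is known from the local search analyses of Madan et al.~\cite{Madan} and Bhaskara et al.~\cite[Lemma~3.4]{BMV}. We prove it by adding one vector and then deleting one, with the deletion step as in~\cite{dHM}.

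\item \textbf{The Median under Contamination.} Finite-sample bounds appear in~\cite{LRV,ABM}. The behavior near $\alpha=1/2$ is studied in~\cite{KG} and in~\cite[Appendix~B]{Ham}, where a separate bound handles the far tail. Our Lemma~\ref{lem:vote} combines two classical ideas: the count used to amplify the success probability of a randomized algorithm~\cite[Section~10.2]{Sipser}, and the comparison of a square with a disc under the Gaussian measure~\cite{Polya}. Related bounds for the uncontaminated median go back to Chu~\cite{Chu}. Our observation is that contamination adds just one simple factor to the count, so a single inequality covers both moderate and large deviations.
\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x'$ for the transpose of $x$, and $\succcurlyeq$ for the positive semidefinite order. Logarithms are natural, and $\tilde O$ hides logarithmic factors in $K,d,M,T,1/\delta$. A \emph{median} of $M$ numbers is any $m$ such that at least $M/2$ of them are $\ge m$ and at least $M/2$ are $\le m$.

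\section{Problem Formulation}
\label{sec:model}
We use the model of~\cite{MAPH}. A known set $\mc A$ of $K$ arms and an unknown parameter $\theta_*$ lie in the Euclidean unit ball of $\mathbb R^d$. In round $t$, agent $i\in[M]$ pulls an arm $a_{i,t}\in\mc A$ and sees
\[
y_{i,t}=\langle\theta_*,a_{i,t}\rangle+\eta_{i,t}.
\]
The noise terms are standard Gaussian, independent of one another and of the past. Agents talk only to the server. A fixed, unknown set $\mc B$ of $\alpha M$ agents is adversarial, where $\alpha<1/2$ is known. These agents know $\theta_*$ and everything that has happened so far, including the current reports of the other agents, and they may send any messages. The remaining agents are called good.

Let $a_*$ be an optimal arm and let $\Delta_a=\langle\theta_*,a_*-a\rangle\in[0,2]$. The regret of agent $i$ and the group regret are
\[
\Reg_i(T)=\sum_{t=1}^T\Delta_{a_{i,t}},\qquad
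R_T=\mathbb E\sum_{i\notin\mc B}\Reg_i(T).
\]
The regime considered in~\cite{MAPH} is $T\ge Md$.

\section{Robust Phased Elimination on the Scale of One Agent}
\label{sec:algo}
We first restate \RCLB{} in units that suit the analysis. Put
\begin{equation}
\sigma=\alpha+\frac1{\sqrt M},\qquad
r_\ell=\sqrt{2M}\,2^{-\ell},\qquad
\gamma_\ell=C\sigma r_\ell,\qquad
L_\ell=\log\frac{10K^2\ell^2}{\delta}.
\label{eq:par}
\end{equation}
For a distribution $\pi$ on a finite set $\mc X\subset\mathbb R^d$, let $V(\pi)=\sum_a\pi(a)aa'$. We call $\pi$ a \emph{design} for $\mc X$ if $V(\pi)$ is invertible on the span of $\mc X$ and
\begin{equation}
a'V(\pi)^{-1}a\le2d\qquad\text{for all }a\in\mc X.
\label{eq:design}
\end{equation}
Inverses and determinants are always taken on the span of the set at hand. (If that span is $\{0\}$, all quadratic forms and good estimates are zero.)

\begin{algorithm}[h]
\caption{\RCLB{} \cite{MAPH}, in the notation \eqref{eq:par}}
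\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\mc A_1=\mc A$, $\delta$, $\alpha$, a threshold constant $C$, and a support bound $S\ge2d$.
\For{$\ell=1,2,\dots$}
\State The server picks a design $\pi_\ell$ for $\mc A_\ell$ supported on at most $S$ arms.
\State Each good agent pulls each $a\in\mc A_\ell$ exactly $m_a^{(\ell)}=\lceil 2dL_\ell\,\pi_\ell(a)/r_\ell^2\rceil$ times.
\State Each good agent $i$ reports its least squares estimate $\hat\theta_i^{(\ell)}$ from this epoch's data.
\State For $a\in\mc A_\ell$, the server takes a median $\mu_a^{(\ell)}$ of the values $\langle\hat\theta_i^{(\ell)},a\rangle$, $i\in[M]$.
\State $\mc A_{\ell+1}=\{a\in\mc A_\ell:\ \max_{b\in\mc A_\ell}\mu_b^{(\ell)}-\mu_a^{(\ell)}\le2\gamma_\ell\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Description of Algorithm~\ref{alg}.} Only the notation differs from~\cite{MAPH}. The number of pulls there is $\lceil\lceil\pi_\ell(a)d4^\ell L_\ell\rceil/M\rceil$, which equals $m_a^{(\ell)}$ because $\lceil\lceil x\rceil/M\rceil=\lceil x/M\rceil$. The threshold there is $\sqrt2C(1+\alpha\sqrt M)2^{-\ell}$, which equals $\gamma_\ell$. The support bound there is $S=48d\log\log d$, which exceeds $2d$ for $d\ge3$.

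\medskip
\noindent\textbf{Main Ideas.} The radius $r_\ell$ is, up to a constant, the accuracy that one good agent reaches in epoch $\ell$ without any help. The agents therefore follow an ordinary single-agent schedule, along which the radii sum to $\tilde O(\sqrt{dT})$ over $T\ge Md$ rounds. The only effect of the server is to multiply every radius by $C\sigma$, and this multiplies the regret bound by $C\sigma$.

\subsection{Analysis of \RCLB}
Define
\[
C_\alpha=16\sqrt{\log\frac{e}{1-2\alpha}}.
\]
Since $(1-2\alpha)M$ is a positive integer, we always have $16\le C_\alpha\le16\sqrt{\log(eM)}$. For $\alpha\le0.49$ we have $C_\alpha\le36$.

\begin{theorem}[Regret of \RCLB]
\label{thm:main}
Let $\alpha<1/2$, $\delta\in(0,1)$ and $C\ge C_\alpha$. With probability at least $1-\delta$, for every horizon $T$ and every good agent $i$,
\begin{equation}
\Reg_i(T)\le8C\Big(\alpha+\frac1{\sqrt M}\Big)\Big(4\sqrt{dTL_T}+S\sqrt{2M}\Big).
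\label{eq:main}
\end{equation}
In particular, if $C=C_\alpha$, $S=\tilde O(d)$ and $T\ge Md$, then $\Reg_i(T)=\tilde O\big((\alpha+1/\sqrt M)\sqrt{dT}\big)$, uniformly over $\alpha<1/2$.
\end{theorem}

\begin{corollary}[Group regret]
\label{cor}
If $C=C_\alpha$, $S=\tilde O(d)$, $T\ge Md$ and $\delta=1/(2MT)$, then $R_T=\tilde O\big((\alpha M+\sqrt M)\sqrt{dT}\big)$.
\end{corollary}

\noindent\textbf{Main Takeaways.} The theorem needs no lower bound on $M$. It applies to any choice of designs, including the Frank--Wolfe designs of~\cite{MAPH}. With $S=2d$ and $T\ge Md$, the right side of~\eqref{eq:main} is at most $48C\sigma\sqrt{dTL_T}$, with no factor $\log\log d$.

\medskip
\noindent\textbf{Proof Outline of Theorem~\ref{thm:main}.} The adversaries enter only through the following lemma.

\begin{lemma}[Accuracy of the median]
\label{lem:vote}
Consider $M$ real random variables. Suppose that those indexed by a fixed set of size $(1-\alpha)M$ are independent $\mc N(v,\tau^2)$, where $\alpha<1/2$. The others may depend on them arbitrarily. Then any median $m$ satisfies, for every $\lambda\ge1$,
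\[
\Prob\big(|m-v|>C_\alpha\sigma\tau\sqrt\lambda\big)\le2e^{-\lambda}.
\]
\end{lemma}

The median exceeds a level only if half of the agents vote for it to do so, and we prove the lemma by counting the ways in which the good agents can supply the missing votes. In epoch $\ell$ it applies with $\lambda=L_\ell$ and $\tau\sqrt\lambda\le r_\ell$, so all estimates are accurate to within $\gamma_\ell$. Every active arm then has gap at most $8\gamma_\ell$, and a geometric sum finishes the proof. The details are in Appendix~\ref{app:main}.

\begin{remark}[Communication]
Epoch $\ell$ lasts at least $4^\ell/M$ rounds. Hence each good agent reports at most $\log_4(MT)$ times, as in~\cite{MAPH}.
\end{remark}

\section{A Limit of the Median Rule}
\label{sec:limit}
The version of Lemma~\ref{lem:vote} quoted in~\cite[Appendix~A]{MAPH} has one constant for all $\alpha<1/2$. The next result shows that no analysis can justify running \RCLB{} with such a constant.

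\begin{theorem}[The threshold constant must grow]
\label{thm:limit}
Fix $\delta\in(0,1)$. Let $\mc A=\{e_1,e_2,e_3\}$ be the standard basis of $\mathbb R^3$ and let $\theta_*=e_1$. Let $M$ be odd and $|\mc B|=(M-1)/2$. Suppose $C=o(\sqrt{\log M/\log\log M})$ as $M\to\infty$. Then there is an attack under which, with probability tending to one, \RCLB{} has $\Reg_i(T)\ge T-O(\log M)$ for every $T$ and every good agent $i$.
\end{theorem}

\noindent\textbf{Main Takeaways.} In this example $C_\alpha=16\sqrt{\log(eM)}$, which is therefore best possible up to a factor of order $\sqrt{\log\log M}$. The issue concerns only the tuning of the threshold near $\alpha=1/2$. The rate claimed in~\cite{MAPH} stands, by Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Proof Idea for Theorem~\ref{thm:limit}.} The adversaries are one vote short of a majority, so they can make any good value the median by copying it. The extreme good values lie on the order of $\sqrt{\log M}$ standard deviations from the truth. See Appendix~\ref{app:limit}.

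\section{Extension to Sub-Gaussian Noise}
\label{sec:clip}
We now keep the independence assumptions but require only that $\mathbb E e^{u\eta_{i,t}}\le e^{u^2/2}$ for all real $u$.

\medskip
\noindent\textbf{Description of Clipped \RCLB.} Run Algorithm~\ref{alg} with $C=6$ and $L_\ell=\log(10K^2M\ell^2/\delta)$, and change line~5 as follows. Having found a median $m$ of the $M$ values for arm $a$, the server moves each value to the nearest point of $[m-4r_\ell,m+4r_\ell]$. It lets $\mu_a^{(\ell)}$ be the average of the results.

\begin{theorem}[Regret of clipped \RCLB]
\label{thm:clip}
Let $\alpha<1/2$, $\delta\in(0,1)$, $S=2d$ and $T\ge Md$. With probability at least $1-\delta$, every good agent $i$ has
\[
\Reg_i(T)\le288\Big(\alpha+\frac1{\sqrt M}\Big)\sqrt{dT\log\frac{10K^2MT^2}{\delta}}.
\]
\end{theorem}

\noindent\textbf{Main Takeaways.} The proof, in Appendix~\ref{app:clip}, does not need Lemma~\ref{lem:vote}, and it shows where the two terms of the rate come from. The good errors have size $O(r_\ell)$ and partly cancel, so they contribute $O(r_\ell/\sqrt M)$ to the average. The clipped adversarial errors also have size $O(r_\ell)$ but need not cancel, so they contribute $O(\alpha r_\ell)$.

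\section{Conclusion and Future Work}
The regret bound for \RCLB{} follows from an exchange argument, a count of votes and a geometric sum. We have treated a fixed set of arms with linear rewards. It would be interesting to know whether clipping can also replace the high-dimensional robust estimator that~\cite{MAPH} uses for generalized linear bandits, where their bound loses a factor of $\sqrt d$.

\newpage
\appendix
\section{Regret Analysis: Proof of Theorem~\ref{thm:main}}
\label{app:main}
We first check that line~2 of the algorithm can always be carried out.

\begin{lemma}[Sparse designs]
\label{lem:design}
Every finite nonempty $\mc X\subset\mathbb R^d$ has a design supported on at most $2d$ points.
\end{lemma}
\begin{proof}
We may assume $\mc X\ne\{0\}$. Choose $x_1,\dots,x_{2d}\in\mc X$, with repetitions allowed, to maximize the determinant of $U=\sum_{j=1}^{2d}x_jx_j'$. The maximum is positive, because the list can contain a basis of the span. Given $a\in\mc X$, put $x_0=a$, $W=U+aa'$ and $h_j=x_j'W^{-1}x_j$. Deleting $x_j$ from the list $x_0,\dots,x_{2d}$ leaves the determinant
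\[
\det(W-x_jx_j')=(1-h_j)\det W.
\]
This is largest for $j=0$, so $h_0$ is the smallest of $h_0,\dots,h_{2d}$. These numbers sum to $\operatorname{tr}(W^{-1}W)\le d$, so $h_0<1/2$. Hence
\[
1+a'U^{-1}a=\frac{\det W}{\det U}=\frac1{1-h_0}<2.
\]
The empirical distribution $\pi$ of $x_1,\dots,x_{2d}$ has $V(\pi)=U/(2d)$, so it satisfies~\eqref{eq:design}.
\end{proof}

Next we prove the bound on the median.

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Call the Gaussian values good. If $\tau=0$ then $m=v$, so we may assume $v=0$ and $\tau=1$. Put $s=C_\alpha\sigma\sqrt\lambda$. By symmetry it suffices to show that $\Prob(m>s)\le e^{-\lambda}$.

Let $Z_1,Z_2$ be independent standard Gaussians, and put $p=\Prob(Z_1>s)$, $q=1-p$ and $u=q-p=\Prob(|Z_1|\le s)$. The Gaussian density is below $1/2$, and the square $[-s,s]^2$ contains the disc of radius $s$. These two facts give
\begin{equation}
2q=1+u\le1+s\le e^s,\qquad
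4pq=1-u^2\le\Prob(Z_1^2+Z_2^2>s^2)=e^{-s^2/2}.
\label{eq:pq}
\end{equation}
Put $k=(1/2-\alpha)M>0$, so that there are $n=2k+\alpha M$ good values. If $m>s$, then at least $k$ of them exceed $s$.

Suppose $\alpha\le1/4$. There are at most $2^n$ possibilities for the set of good values exceeding $s$. Since $p\le q$, each possibility of size at least $k$ has probability at most $p^kq^{n-k}$. Therefore
\[
\Prob(m>s)\le2^np^kq^{n-k}=(4pq)^k(2q)^{\alpha M}\le\exp\big(\alpha Ms-ks^2/2\big).
\]
As $\alpha\le s/16$ and $k\ge M/4$, the exponent is at most $-Ms^2/16\le-\lambda$.

Suppose $\alpha>1/4$. Then $s^2/2\ge8\lambda\log\frac e{1-2\alpha}\ge\lambda+\log\frac1{1-2\alpha}$. By Markov's inequality, the bound $2p\le4pq$ and~\eqref{eq:pq},
\[
\Prob(m>s)\le\frac{np}{k}\le\frac{2p}{1-2\alpha}\le\frac{e^{-s^2/2}}{1-2\alpha}\le e^{-\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
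The algorithm does not use $T$, so we let it run forever.

\medskip
\noindent\textbf{Step 1. All estimates are accurate.} Condition on everything that happened before epoch $\ell$, including the adversarial messages. This fixes $\mc A_\ell$ and the list $x_1,x_2,\dots$ of arms that each good agent pulls in the epoch. By line~3,
\[
G:=\sum_jx_jx_j'\succcurlyeq\frac{2dL_\ell}{r_\ell^2}\,V(\pi_\ell).
\]
Let $\xi_{i,j}$ be the noise in the pull of $x_j$ by a good agent $i$. For $a\in\mc A_\ell$, the least squares error is
\begin{equation}
\langle\hat\theta_i^{(\ell)}-\theta_*,a\rangle=\sum_j(a'G^{-1}x_j)\,\xi_{i,j},
\qquad\text{where}\qquad
\sum_j(a'G^{-1}x_j)^2=a'G^{-1}a\le\frac{r_\ell^2}{L_\ell}
\label{eq:ls}
\end{equation}
by~\eqref{eq:design}. The errors of the good agents are thus independent centered Gaussians with a common variance of at most $r_\ell^2/L_\ell$. By Lemma~\ref{lem:vote} with $\lambda=L_\ell\ge\log10$, the inequality
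\begin{equation}
|\mu_a^{(\ell)}-\langle\theta_*,a\rangle|\le\gamma_\ell
\label{eq:acc}
\end{equation}
fails with conditional probability at most $2e^{-L_\ell}=\delta/(5K^2\ell^2)$. There are at most $K$ active arms and $\sum_\ell\ell^{-2}<5$. So with probability at least $1-\delta$, \eqref{eq:acc} holds for all $\ell$ and all $a\in\mc A_\ell$. Assume from now on that it does.

\medskip
\noindent\textbf{Step 2. Active arms have small gaps.} We claim that $a_*\in\mc A_\ell$ and that $\Delta_a\le8\gamma_\ell$ for all $a\in\mc A_\ell$. This holds for $\ell=1$, since $\Delta_a\le2\le8\gamma_1$. If it holds for $\ell$, then by~\eqref{eq:acc} the estimated gap $\max_b\mu_b^{(\ell)}-\mu_a^{(\ell)}$ is within $2\gamma_\ell$ of $\Delta_a$ for each $a\in\mc A_\ell$. Hence line~6 keeps $a_*$, and every arm it keeps has $\Delta_a\le4\gamma_\ell=8\gamma_{\ell+1}$.

\medskip
\noindent\textbf{Step 3. Summing the radii.} Let $n_\ell$ be the number of rounds in $[T]$ that belong to epoch $\ell$. By Step~2, $\Reg_i(T)\le8C\sigma\sum_\ell n_\ell r_\ell$. Every epoch is nonempty, so $n_\ell=0$ for $\ell>T$, and line~3 gives $n_\ell\le2dL_T/r_\ell^2+S$ for all $\ell$. The radii halve at each epoch and sum to $\sqrt{2M}$. Thus, for any $\rho>0$,
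\[
\sum_\ell n_\ell r_\ell
\le T\rho+\sum_{\ell:\,r_\ell>\rho}\Big(\frac{2dL_T}{r_\ell}+Sr_\ell\Big)
\le T\rho+\frac{4dL_T}{\rho}+S\sqrt{2M}.
\]
Taking $\rho=2\sqrt{dL_T/T}$ gives~\eqref{eq:main}. The last assertion of the theorem follows because $C_\alpha\le16\sqrt{\log(eM)}$, and $S\sqrt{2M}\le(S/d)\sqrt{2dT}$ when $T\ge Md$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sum~\eqref{eq:main} over the good agents. The event on which it fails contributes at most $2MT\delta=1$ to $R_T$.
\end{proof}

\section{Analysis of the Attack: Proof of Theorem~\ref{thm:limit}}
\label{app:limit}
In each epoch, all adversaries send the same vector. Its first coordinate is the minimum of the first coordinates of the good reports, and each other coordinate is the corresponding maximum. Each of these three values then occurs at least $(M+1)/2$ times, so they are the three medians.

For large $M$, let $J$ be the largest $\ell$ with $r_\ell^2\ge6L_\ell$. Then $J=O(\log M)$ and
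\[
r_J^2=4r_{J+1}^2<24L_{J+1}=O(\log\log M),
\]
so $\gamma_J=o(\sqrt{\log M})$. Consider an epoch $\ell\le J$ in which all three arms are active. The design gives each arm positive weight, and $r_\ell^2\ge6L_\ell$, so each arm is pulled exactly once. Each good report is therefore $e_1$ plus an independent standard Gaussian vector.

A standard Gaussian exceeds $\sqrt{\log M}$ with probability $M^{-1/2-o(1)}$. For large $M$, the probability that none of $(M+1)/2$ independent copies does so is thus at most $\exp(-M^{1/3})$. With probability at least $1-3J\exp(-M^{1/3})$, every epoch of the above kind therefore has
\[
\mu_{e_1}^{(\ell)}\le1-\sqrt{\log M},\qquad
\mu_{e_2}^{(\ell)}\ge\sqrt{\log M},\qquad
\mu_{e_3}^{(\ell)}\ge\sqrt{\log M}.
\]
On this event $e_1$ has the lowest estimate, so it is removed as soon as any arm is. This happens by the end of epoch $J$, because $2\sqrt{\log M}-1>2\gamma_J$ for large $M$. Every round after round $3J$ then has regret $1$. \qed

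\section{Analysis for Sub-Gaussian Noise: Proof of Theorem~\ref{thm:clip}}
\label{app:clip}
Condition on the history before epoch $\ell$. Fix $a\in\mc A_\ell$, and write $v=\langle\theta_*,a\rangle$ and $z_i=\langle\hat\theta_i^{(\ell)},a\rangle$. By~\eqref{eq:ls}, the errors $z_i-v$ of the good agents are independent and sub-Gaussian with variance proxy $r_\ell^2/L_\ell$. A sub-Gaussian variable with variance proxy $\tau^2$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2\tau^2)}$. Hence
\[
\max_{i\notin\mc B}|z_i-v|\le2r_\ell
\qquad\text{and}\qquad
\Big|\sum_{i\notin\mc B}(z_i-v)\Big|\le2r_\ell\sqrt M,
\]
except with probability at most $2(M+1)e^{-2L_\ell}\le\delta/(5K^2\ell^2)$.

Suppose both bounds hold. The good agents form a strict majority, so the median lies between the smallest and largest good values, and hence within $2r_\ell$ of $v$. Clipping therefore changes no good value, and it brings every other value within $6r_\ell$ of $v$. It follows that
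\[
|\mu_a^{(\ell)}-v|\le\frac{2r_\ell\sqrt M+6r_\ell\,\alpha M}{M}\le6\sigma r_\ell.
\]
This is~\eqref{eq:acc} with $C=6$ and the same bound on the failure probability. The union bound and Steps~2 and~3 of Appendix~\ref{app:main} now give~\eqref{eq:main} with $C=6$ and the present $L_T$. Finally, $S=2d$, $T\ge Md$ and $L_T\ge2$ imply $S\sqrt{2M}\le2\sqrt{dTL_T}$, so the regret is at most $288\,\sigma\sqrt{dTL_T}$. \qed

\end{document}
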